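\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tp}{top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Safety--Efficacy Frontier:\\ Backdoor Immunity from the Input Fisher Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

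\begin{document}
\maketitle

\begin{abstract}
Defences against backdoors usually cost accuracy, and it has been argued that they must. We determine when this is so, over all predictors, for every task on Gaussian inputs whose input Fisher has bounded trace. The least error compatible with immunity to all additive triggers of norm $\tau$ lies between the cost of deleting the top $\tau^{2-o(1)}$ and the top $\tau^{4+o(1)}$ Fisher eigenvectors from the input. The error terms vanish as $\tau\to\infty$, uniformly in the task and the dimension $d$, and both exponents are optimal. In particular, a task with top Fisher eigenvalue $\lambda_1$ has no trade-off up to trigger norm $\lambda_1^{-1/4+o(1)}$. This radius can reach $d^{1/4-o(1)}$, while per-input certificates are limited to constant norm. The optimum can be learned from polynomially many samples, up to $O(\sqrt\theta)$ in root risk, when an arbitrary fraction $\theta$ of them is poisoned. The proof purifies triggered inputs by optimal transport. Its main ingredient is a dimension-free inequality for symmetric tensors, obtained from a noncommutative form of the pendant-pair theorem for graph cuts.
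\end{abstract}

\section{Introduction}
A model trained on untrusted data can behave well on ordinary inputs and yet obey an attacker whenever a fixed pattern is added to them \citep{gu}. Such backdoors can be hard to find, and in some settings finding them is cryptographically infeasible \citep{gkvz}. A defender would therefore like a model on which no small trigger works, whatever the training set contained, and needs to know how much accuracy this costs.

\citet{granziol} approached the question through curvature in input space. In a kernel model, that work relates strong poisoning to a spike in the input Hessian and identifies a \emph{twilight zone} of effective attacks that leave no spike. It defends by penalising the trace of the input Fisher, finds that the penalty lowers fitting capacity, and concludes that every defence must give up expressive power. The analysis covers one attack and one regulariser. It leaves open whether the loss of accuracy is due to that regulariser or to the task, and whether a spectrum that misses effective backdoors can say anything about the best possible defence.

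\paragraph{Contributions.}
We answer both questions for Gaussian inputs and additive triggers. We do not restrict the architecture, the defence or the choice of poisons.
\begin{itemize}
\item The \textbf{top eigenspace of the input Fisher controls the optimal trade-off}. Immunity at radius $\tau$ costs at least the information in the top $\tau^{2-o(1)}$ eigenvectors and at most that in the top $\tau^{4+o(1)}$ (Theorem~\ref{thm:frontier}).
\item \textbf{Both exponents are sharp} (Theorem~\ref{thm:sharp}).
\item \textbf{Tasks with a flat spectrum have no trade-off} up to radius $\lambda_1^{-1/4+o(1)}$. In the same range, a backdoor in a model with a flat spectrum can be removed at negligible cost (Corollary~\ref{cor:flat} and Remark~\ref{rem:twilight}).
\item The optimum is \textbf{learnable under a constant fraction of arbitrary poisons}, with an extra error that does not grow with $\tau$ or $d$ (Theorem~\ref{thm:learn}).
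\end{itemize}
The optimal learner is efficient in samples, and we do not claim that it is efficient in time. We also give a polynomial-time repair with a smaller polynomial radius (Proposition~\ref{prop:repair}).

\section{Related Work}
High-dimensional analyses of backdoors treat specific learners and attacks \citep{fg,fgks,seddik}. Certified defences protect each test input separately \citep{cohen,saxena,rose}, which on Gaussian data confines them to constant radius (Remark~\ref{rem:pointwise}). Minimising the worst risk over a shared perturbation is an established training objective \citep{shafahi,zeng}, and \citet{manoj} connect robust generalisation with learning from backdoored data. \citet{gsvv} remove backdoors without detecting them when the labels are close to a Fourier-heavy function or a polynomial. Their aim is to make predictions independent of the attacker's model, which is different from making them insensitive to triggers. The closest geometric result is that of \citet{moosavi}: a locally flat classifier whose boundary normals lie near an $r$-dimensional subspace has a universal perturbation of norm $O(\sqrt r)$. Our lower bound applies their idea, a random perturbation inside the subspace, to all predictors at once. Our main result goes in the opposite direction. We show that (i) outside a subspace of dimension $\tau^{4+o(1)}$ the whole task can be protected, and (ii) the exponent $4$ is exact. We know of no earlier bound of this kind for general tasks.

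Bounding the cost of deleting directions by gradient eigenvalues is standard for active subspaces \citep{constantine}. We use the contraction theorem of \citet{caffarelli}. Our tensor inequality adapts the uncrossing argument behind cut trees and pendant pairs \citep{gomory,mader,queyranne}. Submodularity is replaced there by a factorisation that \citet{lkh} used for strong subadditivity of quantum entropy. Hermite coefficients of monotone functions and convex sets have been studied for other purposes by \citet{eldan} and \citet{dns}.

\section{Gaussian Trigger Model}
\label{sec:theory}

\paragraph{Input Fisher and deletion cost.}
Let $x\sim\gamma=N(0,I_d)$. We write $\|\cdot\|$ for the $L^2(\gamma)$ norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. A \emph{task} is a function $f\in L^2(\gamma)$ with a square-integrable weak gradient, for example $f(x)=\E[y\mid x]$. Its input Fisher is
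\[
F(f)=\E\big[\nabla f(x)\nabla f(x)^\top\big],\qquad\text{with eigenvalues }\lambda_1\ge\lambda_2\ge\cdots\ge0 .
\]
For squared loss this is the averaged Gauss--Newton part of the input Hessian.

For a subspace $V$ with orthogonal projection $\Pi_V$, put $f_V=\E[f(x)\mid\Pi_{V^\perp}x]$. The cost of deleting $V$ from the input is
\begin{equation}\label{eq:poincare}
D_V(f):=\|f-f_V\|^2\le\tr\big(\Pi_VF(f)\big),
\end{equation}
where the bound is the Gaussian Poincar\'e inequality on $V$. Let $V(r)$ be spanned by the top $\min(\lfloor r\rfloor,d)$ eigenvectors of $F(f)$, and write $D_r(f)=D_{V(r)}(f)$.

\paragraph{Safety and efficacy.}
For a measurable predictor $g:\R^d\to\R$ define
\[
R_\tau(g,f)=\sup_{|t|\le\tau}\E\big(g(x+t)-f(x)\big)^2,\qquad
\cE_\tau(f)=\inf_g R_\tau(g,f).
\]
The trigger $t$ may depend on $g$, but the same $t$ is added to every input. Let $a=\|g-f\|$ be the clean error and $b=\sup_{|t|\le\tau}\|g(\cdot+t)-g\|$ the trigger sensitivity. Then
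\[
\max(a,b/2)\le R_\tau(g,f)^{1/2}\le a+b .
\]
Thus a predictor that is both accurate and safe exists exactly when $\cE_\tau(f)$ is small. For classification, no trigger makes $\sign g(x+t)$ differ from $\sign f(x)$ with probability above $\Pr(|f|\le s)+R_\tau(g,f)/s^2$, for any $s>0$.

\begin{assumption}[Bounded total sensitivity]\label{asmp}
$\tr F(f)=\E|\nabla f|^2\le B$.
\end{assumption}
This holds for every $\sqrt B$-Lipschitz function, and so for networks of any width and depth with that Lipschitz constant.

\subsection{The safety--efficacy frontier}

\begin{theorem}[Spectral law for the frontier]\label{thm:frontier}
For every $B>0$ and $\eta\in(0,1)$ there is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to\infty$, such that
\[
D_{\tau^{2-\eta}}(f)-\omega(\tau)\;\le\;\cE_\tau(f)\;\le\;D_{\tau^{4+\eta}}(f)+\omega(\tau)
\]
for all $\tau\ge1$, all $d$, and all tasks satisfying Assumption~\ref{asmp}.
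\end{theorem}

By \eqref{eq:poincare}, $D_r(f)\le r\lambda_1$. This gives the following.

\begin{corollary}[No trade-off for flat spectra]\label{cor:flat}
Fix $B$ and $\eta\in(0,1/4)$, and let $\tau=\lambda_1^{-1/4+\eta}$. Then $\cE_\tau(f)\to0$ as $\lambda_1\to0$, uniformly over tasks satisfying Assumption~\ref{asmp}.
\end{corollary}

\begin{theorem}[Both exponents are sharp]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] The task $f=(|x|^2-d)/\sqrt{2d}$ has $F(f)=2I/d$ and $D_r(f)\le r/d$, and $\cE_\tau(f)\to1$ whenever $\tau/d^{1/4}\to\infty$.
\item[(b)] For every $s>2$ there is a sequence of tasks with bounded $\tr F(f)$, and of radii $\tau\to\infty$, such that $D_{\tau^s}(f)\to1$ and $\cE_\tau(f)\to0$.
\end{enumerate}
Hence Theorem~\ref{thm:frontier} fails if $4$ is lowered or $2$ is raised, and Corollary~\ref{cor:flat} fails if $1/4$ is raised.
\end{theorem}

\begin{remark}[The twilight zone]\label{rem:twilight}
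A flat spectrum does not make a function safe. The ramp $\min\{1,(x_1-s)_+\}$ has Fisher trace at most $e^{-s^2/2}$, and for large $s$ a trigger of norm $2s$ activates it. So a backdoor of norm $O(\sqrt{\log(1/\lambda_1)})$ can hide below the top eigenvalue. Corollary~\ref{cor:flat} applies to a trained model as well as to a task. It shows that a model with bounded trace and a flat spectrum has a replacement that nearly agrees with it on clean data and resists all triggers up to the much larger norm $\lambda_1^{-1/4+\eta}$.
\end{remark}

\subsection{Purification by optimal transport}

The upper bound rests on the following statement about polynomials. Its exponent does not depend on the degree, which is what allows us to pass to general tasks.

\begin{theorem}[Quartic-root law]\label{thm:poly}
For every $k$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. If $f$ is a polynomial of degree at most $k$, in any dimension, with $\|f\|\le1$ and $F(f)\preceq\delta I$ for some $\delta\in(0,1]$, then for all $\tau\ge1$,
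\[
\cE_\tau(f)\le C\big(\tau^4\delta^{1-\eta}\big)^{1/8}.
\]
\end{theorem}

The choice $g=f$ only works up to $\tau\approx\delta^{-1/(2k)}$, as a multiple of the $k$th Hermite polynomial in $x_1$ shows. By minimax duality we may instead assume that the trigger is drawn from a known distribution. We then map the triggered input back to a Gaussian one before evaluating $f$.

\begin{lemma}[Transport purifier]\label{lem:purifier}
Let $t$ be independent of $x$, with a finitely supported law and $|t|\le\tau$. There is a convex $\Phi$ such that $\Psi=\nabla\Phi$ is $1$-Lipschitz and $\Psi(x+t)\sim\gamma$. The matrix $H=I-\nabla\Psi$ satisfies $0\preceq H\preceq I$ almost everywhere, and
\[
\E\tr H(x+t)\le\tau^2/2 .
\]
\end{lemma}

The purifier thus contracts only about $\tau^2$ directions at a typical point. These directions vary with $x$, so they might follow $\nabla f(x)$. We rule this out using the fact that $H$ is a Hessian, which makes its Hermite coefficients symmetric tensors.

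Call the indices of a tensor $S\in(\R^d)^{\otimes n}$ its \emph{legs}. For a set $A$ of legs, the flattening $S_A$ is the matrix with the legs in $A$ as rows and the others as columns. Let $\|\cdot\|_q$ be the Schatten norm. For symmetric $S$, set
\[
\sigma(S)=\|S_{\{1\}}\|_\op,\qquad
\|S\|_{(q)}=\big(\E\,\|S[\,\cdot\,,\cdot\,,\xi^3,\dots,\xi^n]\|_q^q\big)^{1/q},
\]
where legs $3,\dots,n$ are contracted with independent vectors $\xi^i\sim\gamma$.

\begin{theorem}[Tensor inequality]\label{thm:tensor}
Let $n\ge2$, $\eta\in(0,1)$, $p\in(2/\eta,\infty)$ and $q=p/(p-1)$. There is a constant $C$, independent of $d$, such that every symmetric $S\in(\R^d)^{\otimes n}$ satisfies
\[
|S|^{2-\eta}\le C\,\|S\|_{(q)}\,\sigma(S)^{1-\eta}.
\]
\end{theorem}
For matrices this is a form of $|S|^2\le\|S\|_1\|S\|_\op$. For higher order the difficulty is that $\sigma(S)$ controls only the flattenings that isolate one leg, whereas a random contraction is affected by all flattenings that separate two given legs.

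\subsection{Learning from poisoned data}

\begin{theorem}[The frontier is learnable]\label{thm:learn}
Let $B,\tau>0$, $\varepsilon\in(0,1)$, $k=\lceil B/\varepsilon^2\rceil$ and $N\ge C\varepsilon^{-4}(d+1)^k\log(3/\varepsilon)$, with $C$ an absolute constant. There is a learner with the following guarantee. Suppose that $y\in[-1,1]$ and that $f=\E[y\mid x]$ satisfies Assumption~\ref{asmp}. An attacker sees $N$ independent samples and replaces any $\theta N$ of them by arbitrary points of $\R^d\times[-1,1]$. With probability at least $0.99$, the output $\hat g$ satisfies
\[
R_\tau(\hat g,f)^{1/2}\le\cE_\tau(f)^{1/2}+6\sqrt\theta+6\varepsilon .
\]
\end{theorem}
No learner has risk below $\cE_\tau(f)$, even with unlimited clean data.

\begin{proposition}[Polynomial-time spectral repair]\label{prop:repair}
Let $f$ satisfy Assumption~\ref{asmp}, and let $\hat f:\R^d\to[-1,1]$ be any model, given by queries. Take integers $k\ge1$ and $1\le r\le d$, and $\varepsilon\in(0,1)$. With $\mathrm{poly}((d+1)^k/\varepsilon)$ queries and arithmetic operations and one eigendecomposition, we can compute a polynomial $g$ such that, with probability at least $0.99$, for all $\tau$,
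\[
R_\tau(g,f)^{1/2}\le\|\hat f-f\|+\sqrt{B/k}+\sqrt{\lambda_1+\dots+\lambda_r}+C_k(1+\tau)^k/\sqrt r+\varepsilon .
\]
\end{proposition}

\subsection{Gradient regularisation and per-input defences}

Write $x=(x_0,x',x'')\in\R\times\R^m\times\R^m$ and consider
\begin{equation}\label{eq:example}
f(x)=\tanh\big(\ip{x'}{x''}/\sqrt m\big),\qquad F(f)\preceq I/m,\quad\tr F(f)\le2 .
\end{equation}
By Corollary~\ref{cor:flat} and Theorem~\ref{thm:learn}, this task can be learned from poisoned data with risk $O(\theta+\varepsilon^2)+o(1)$ against all triggers of norm $d^{1/4-\eta}$. The kernel form of the penalty of \citet{granziol} behaves differently.

\begin{proposition}[The trace penalty fails at constant norm]\label{prop:trace}
In the task \eqref{eq:example}, replace each label by $\sign x_0$ with probability $\theta$. Let $g$ minimise $\E(g(x)-y)^2+\kappa\tr F(g)$ over quadratic polynomials. For every $\kappa\ge0$ and every $m$, the trigger $\tau e_0$ makes $g$ positive with probability at least $1-\pi/(2\theta^2\tau^2)$.
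\end{proposition}

\begin{remark}[Per-input certificates]\label{rem:pointwise}
Suppose that a classifier is constant on the ball of radius $\rho$ around each point of two sets of measure $0.1$, and labels the two sets differently. The $\rho$-neighbourhoods of the sets are disjoint, so one has measure at most $1/2$. Gaussian isoperimetry then gives $\rho<1.3$. Guarantees that pass through robustness at each input, as in randomised smoothing and adversarial training, therefore cannot reach the radius in Corollary~\ref{cor:flat}.
\end{remark}

\section{Conclusion}
\begin{itemize}
\item \textbf{Theoretical takeaway.} The unavoidable cost of backdoor immunity is the information carried by the top of the input Fisher spectrum. The relevant number of eigenvectors is between $\tau^{2-o(1)}$ and $\tau^{4+o(1)}$, and both extremes occur.
\item \textbf{Practical takeaway.} Accuracy lost to a trace penalty need not be a cost of safety. The leading eigenvalues give an asymptotic upper bound on the part that cannot be avoided.
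\end{itemize}
Our results assume Gaussian inputs and additive triggers, and do not cover warps or other input-dependent triggers. The constant in Theorem~\ref{thm:tensor} comes from a compactness argument, so $\omega$ is not explicit. Whether the exponent $1/4$ can be attained in polynomial time remains open.

\section{Broader Impact}
This work is theoretical and defensive. Its lower bounds use random triggers and a simple label change, which give attackers little that is new. Its guarantees are asymptotic and concern a repaired model. As Remark~\ref{rem:twilight} shows, a flat spectrum is not evidence that a deployed model is already safe.

\appendix
\section{Theoretical Proofs}

\subsection{Standard Facts}
The constant $C$ may change from line to line. It may depend on degrees, tensor orders, $\eta$ and $p$, but never on the dimension. Hermite tensors are defined by $e^{\ip wx-|w|^2/2}=\sum_m\ip{\He_m(x)}{w^{\otimes m}}/m!$, with $\He_m$ symmetric. We write $f_j$ for the degree-$j$ Hermite component of $f$.

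\begin{enumerate}
\item[(F1)] \emph{Hermite calculus} \citep{janson}. We have $F(f)=\sum_jF(f_j)$ and $\tr F(f_j)=j\|f_j\|^2$. Suppose that the entries of $u$ have pure Hermite degree $l$, and that $w$ is locally Lipschitz with $w$ and $\nabla w$ of polynomial growth. Then $l\,\E\ip wu=\E\ip{\nabla w}{\nabla u}$.
\item[(F2)] \emph{Hypercontractivity} \citep{janson}. A polynomial $u$ of degree at most $k$ with values in a Euclidean space satisfies $(\E|u|^p)^{1/p}\le(p-1)^{k/2}(\E|u|^2)^{1/2}$ for $p\ge2$. By H\"older's inequality, also $\E|u|\ge c_k(\E|u|^2)^{1/2}$.
\item[(F3)] \emph{Gaussian $K$-convexity of Schatten classes} (\citealp{pisier}; \citealp[\S7.4]{hnvw}). Let $1<q<\infty$. For a matrix-valued function $M$ of $\xi\sim\gamma$, put $\mathcal QM=\sum_i\xi_i\,\E[\xi_iM]$. Then $\E\|\mathcal QM\|_q^q\le C_q\,\E\|M\|_q^q$, with $C_q$ independent of all dimensions.
\item[(F4)] \emph{Contraction} (\citealp{caffarelli}; \citealp[Theorem~1]{chewi}). Let $\varrho$ be a smooth positive probability density with finite second moment and $-\nabla^2\log\varrho\preceq I$. The Brenier map $\Psi=\nabla\Phi$ from $\varrho$ to $\gamma$, where $\Phi$ is convex, is $1$-Lipschitz. With $\varphi$ the density of $\gamma$, it satisfies $\varrho=\varphi(\Psi)\det\nabla\Psi$ almost everywhere \citep{mccann}.
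\item[(F5)] \emph{Minimax} \citep{fan}. Let $r(g,\mu)$ be convex and lower semicontinuous in $g$ on a compact convex set, and concave in $\mu$ on a convex set. Then $\min_g\sup_\mu r=\sup_\mu\min_gr$.
\end{enumerate}
Adding and rescaling predictors shows that $f\mapsto\cE_\tau(f)^{1/2}$ is a seminorm. It vanishes on constants and is at most $\|f\|$, so it is $1$-Lipschitz on $L^2(\gamma)$. The same holds for $D_V(f)^{1/2}$.

\subsection{Two Matrix Lemmas}

An operator on some factors of a tensor product is extended by the identity on the others.

\begin{lemma}[Uncrossing]\label{lem:uncross}
Let $X,Y,Z$ be Euclidean spaces. Let $P$ and $Q$ be orthogonal projections on $X\otimes Y$ and $X\otimes Z$, of ranks $R_1$ and $R_2$. For all real $r_1,r_2>0$ there are orthogonal projections $E_1$ on $Y$ and $E_2$ on $Z$, of ranks at most $r_1$ and $r_2$, such that on $X\otimes Y\otimes Z$,
\[
\|P(1-E_1)(1-E_2)Q\|_\op^2\le\frac{R_1R_2}{r_1r_2}.
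\]
\end{lemma}

\begin{proof}
The partial trace $\tr_XP$ is positive semidefinite with trace $R_1$. Let $E_1$ be its spectral projection for the eigenvalues above $R_1/r_1$, which has rank at most $r_1$. Define $E_2$ from $\tr_XQ$ in the same way.

Write $P=UU^\top$ and $Q=WW^\top$, where $U$ and $W$ have orthonormal columns. Put $\tilde U=(1-E_1)U$ and $\tilde W=(1-E_2)W$. The operator in the statement has the same norm as the map $\R^{R_2}\otimes Y\to\R^{R_1}\otimes Z$ whose entry from $(b,y)$ to $(a,z)$ is $\sum_x\tilde U_{xy,a}\tilde W_{xz,b}$. This map is $M_1$ followed by $M_2$, where
\[
M_1:Y\to\R^{R_1}\otimes X,\quad(M_1)_{ax,y}=\tilde U_{xy,a},\qquad
M_2:\R^{R_2}\otimes X\to Z,\quad(M_2)_{z,bx}=\tilde W_{xz,b}.
\]
Now $M_1^\top M_1=(1-E_1)(\tr_XP)(1-E_1)$ has norm at most $R_1/r_1$. Likewise $M_2M_2^\top$ has norm at most $R_2/r_2$.
\end{proof}

For real $R\ge1$, let $\tp_R(M)$ be the sum of the squares of the $\lfloor R\rfloor$ largest singular values of $M$. Its square root is a norm, bounded by $|M|$.

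\begin{lemma}[Gaussian contraction]\label{lem:contract}
Let $M=\sum_i\xi_iM_i$ with $\xi\sim\gamma$ and fixed matrices $M_i$, and let $s^2=\sum_i|M_i|^2$. Form $M_{\rm row}$ by placing the $M_i$ side by side, and $M_{\rm col}$ by stacking them. For $R,R'\ge1$,
\[
\E\tp_{R'}(M)\le2\tp_R(M_{\rm row})+2\tp_R(M_{\rm col})+2s^2\sqrt{3R'/R}.
\]
\end{lemma}

\begin{proof}
Let $E_1$ project onto the top $\lfloor R\rfloor$ left singular vectors of $M_{\rm row}$, and $E_2$ onto the top $\lfloor R\rfloor$ right singular vectors of $M_{\rm col}$. Put $L_i=(1-E_1)M_i(1-E_2)$ and $L=\sum_i\xi_iL_i$. Then
\[
\E|M-L|^2\le\tp_R(M_{\rm row})+\tp_R(M_{\rm col}).
\]
Both $\sum_iL_iL_i^\top$ and $\sum_iL_i^\top L_i$ have trace at most $s^2$ and operator norm at most $s^2/R$. By Wick's formula,
\[
\E\|L\|_4^4=\Big|\sum_iL_iL_i^\top\Big|^2+\Big|\sum_iL_i^\top L_i\Big|^2+\sum_{i,j}\tr\big((L_iL_j^\top)^2\big)\le\frac{3s^4}R .
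\]
Here the third term is at most $\sum_{i,j}|L_iL_j^\top|^2$, which equals the second. To finish, use $\tp_{R'}(L)\le(R'\|L\|_4^4)^{1/2}$ and $\tp_{R'}(M)\le2|M-L|^2+2\tp_{R'}(L)$.
\end{proof}

\subsection{The Tensor Inequality}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
Suppose that the inequality fails. By homogeneity there are symmetric tensors $S_\nu\in(\R^{d_\nu})^{\otimes n}$ with $|S_\nu|=1$ and
\begin{equation}\label{eq:contra}
\|S_\nu\|_{(q)}\,\sigma(S_\nu)^{1-\eta}\to0 .
\end{equation}
Since $q<2$, the Schatten norm dominates $|\cdot|$, so (F2) bounds $\|S_\nu\|_{(q)}$ away from zero. Hence $\Lambda_\nu:=\sigma(S_\nu)^{-2}\to\infty$. Put $\beta_0=(1-\eta)/(1-2/p)<1$ and fix $\beta\in(\beta_0,1)$.

\paragraph{Step 1: cut projections.}
Take all limits along a fixed free ultrafilter. Let $\cH$ be the Hilbert-space ultraproduct. It consists of the bounded sequences $y=(y_\nu)$ with $y_\nu\in(\R^{d_\nu})^{\otimes n}$, with inner product $\lim\ip{y_\nu}{y'_\nu}$, modulo null sequences. Then $S=(S_\nu)$ is a unit vector. To the legs $[n]=\{1,\dots,n\}$ we add a dummy leg $0$ of dimension one, and we take complements in $\{0,\dots,n\}$.

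Let $A$ be a set of legs and $\alpha\in\R$. An \emph{$(A,\alpha)$-projection} is an operator on $\cH$ induced by a sequence of orthogonal projections that act on the legs in $A$ and have rank $O(\Lambda_\nu^\alpha)$ there. Any two are dominated by a third, the projection onto the sum of their ranges. Let $P_A(\alpha)$ be the projection onto the closure of the union of all their ranges. It increases with $\alpha$ and vanishes for $\alpha<0$. We need three properties.

\smallskip\noindent
(P1) \emph{$P_A(\alpha)=P_{A^c}(\alpha)$. This operator commutes with $P_{A'}(\alpha')$ whenever $A'\subseteq A$ or $A'\subseteq A^c$.}

A tensor is fixed by a projection of rank at most $R$ on $A$ exactly when its flattening along $A$ has rank at most $R$. This condition is symmetric in $A$ and $A^c$, which gives the equality. Next let $E$ be an $(A',\alpha')$-projection with $A'\subseteq A$. Conjugation by the reflection $1-2E$ permutes the $(A,\alpha)$-projections, so $E$ commutes with $P_A(\alpha)$. Thus $P_A(\alpha)$ preserves the range of every such $E$, and so it commutes with $P_{A'}(\alpha')$. The case $A'\subseteq A^c$ follows from the equality.

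\smallskip\noindent
(P2) \emph{$P_{\{i\}}(\alpha)S=0$ for $i\in[n]$ and $\alpha<1$.}

By symmetry, a projection of rank $O(\Lambda_\nu^\alpha)$ on leg $i$ captures squared norm at most $O(\Lambda_\nu^\alpha)\,\sigma(S_\nu)^2\to0$ of $S_\nu$.

\smallskip\noindent
(P3) \emph{Suppose that $P_A(\alpha)y=y$ and $P_{A\setminus J}(\rho_1)y=P_{J\setminus A}(\rho_2)y=0$. Then $P_J(\alpha')y=0$ whenever $\alpha+\alpha'<\rho_1+\rho_2$.}

Let $P$ be an $(A,\alpha)$-projection and $Q$ a $(J,\alpha')$-projection. Apply Lemma~\ref{lem:uncross} for each $\nu$, with $X,Y,Z$ given by the legs in $A\cap J$, $A\setminus J$, $J\setminus A$, and with $r_i=\Lambda_\nu^{\rho_i}$. We obtain an $(A\setminus J,\rho_1)$-projection $E_1$ and a $(J\setminus A,\rho_2)$-projection $E_2$ such that $Q(1-E_1)(1-E_2)P=0$ on $\cH$. Since $E_1y=E_2y=0$,
\[
|Qy|=|Q(1-E_1)(1-E_2)(y-Py)|\le|y-Py| .
\]
The right side can be made arbitrarily small by the choice of $P$. So $Qy=0$ for every $Q$.

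\paragraph{Step 2: a pendant pair.}
We claim that there are distinct legs $a,b\in[n]$ and a vector $y\in\cH$ such that
\begin{equation}\label{eq:pendant}
\ip Sy>0,\qquad P_J(\beta)y=0\ \text{ for every $J$ containing exactly one of $a,b$.}
\end{equation}

Let $\varepsilon=(1-\beta)/(3n)$. A \emph{state} is a tuple $(A,c,\alpha,e)$ in which $\emptyset\ne A\subseteq[n]$, $c\in A^c$, $\alpha<1$ and $0<e\le(2(n-|A|)+1)\varepsilon$. To it we attach the closed subspace
\[
\cX(A,c,\alpha,e)=\big\{y:\ P_A(\alpha)y=y,\ \text{ and }P_L(\alpha-e)y=0\text{ whenever }c\in L\subseteq A^c\big\}.
\]
Call the state \emph{active} if $S$ is not orthogonal to this subspace. The state $([n],0,0,\varepsilon)$ is active, because its subspace is all of $\cH$.

Choose an active state with $|A|$ minimal, and let $\cX$ be its subspace. By (P2), $|A|\ge2$. Let $y$ be the orthogonal projection of $S$ onto $\cX$, so that $\ip Sy=|y|^2>0$. Define
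\[
\rho=\inf\big\{\rho':\ P_{A'}(\rho')y\ne0\text{ for some }\emptyset\ne A'\subsetneq A\big\}\in[0,\infty].
\]
Say that $J$ \emph{splits} $A$ if $A\cap J$ and $A\setminus J$ are both nonempty. Then
\begin{equation}\label{eq:split}
P_J(\alpha')y=0\qquad\text{whenever $J$ splits $A$ and }\alpha'<\rho-e .
\end{equation}
Indeed, by (P1) we may replace $J$ by its complement and assume that $c\in J$. Then (P3) applies with $\rho_2=\alpha-e$ and any $\rho_1\in(\alpha'+e,\rho)$.

If $\rho>\beta+e$, then \eqref{eq:split} gives \eqref{eq:pendant} for any two legs $a,b\in A$. Suppose instead that $\rho\le\beta+e$. Then $\rho+\varepsilon\le\beta+2n\varepsilon<1$. Choose $\emptyset\ne A'\subsetneq A$ with $y':=P_{A'}(\rho+\varepsilon)y\ne0$, and choose $c'\in A\setminus A'$.

By (P1), $P_{A'}(\rho+\varepsilon)$ commutes with all the projections that define $\cX$. So $y'\in\cX$, and
\[
\ip S{y'}=\ip y{y'}=|y'|^2>0 .
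\]
If $c'\in L\subseteq(A')^c$, then $L$ splits $A$, and $P_L(\rho-e-\varepsilon)y=0$ by \eqref{eq:split}. This projection commutes with $P_{A'}(\rho+\varepsilon)$, so it also annihilates $y'$. Hence $y'\in\cX(A',c',\rho+\varepsilon,e+2\varepsilon)$. We have found an active state with $|A'|<|A|$, which is a contradiction. This proves \eqref{eq:pendant}.

\paragraph{Step 3: contracting the other legs.}
Form a random matrix from $y_\nu$ as follows. Leg $a$ is a row leg and leg $b$ is a column leg. Each other leg in $[n]$ is made a row leg, made a column leg, or contracted with an independent Gaussian vector. We claim that every such matrix $M_\nu$ satisfies
\begin{equation}\label{eq:top}
\lim\E\tp_{\Lambda_\nu^{\beta'}}(M_\nu)=0\qquad\text{for all }\beta'\in(0,\beta).
\end{equation}
We use induction on the number of contracted legs. If there are none, \eqref{eq:top} follows from \eqref{eq:pendant}, applied to the projections onto the top left singular vectors. Otherwise, condition on all the Gaussian vectors but one. Apply Lemma~\ref{lem:contract} with $R'=\Lambda_\nu^{\beta'}$ and $R=\Lambda_\nu^{\beta''}$, where $\beta'<\beta''<\beta$. The matrices $M_{\rm row}$ and $M_{\rm col}$ have one fewer contracted leg, $\E s^2=|y_\nu|^2$ is bounded, and $R'/R\to0$. This gives \eqref{eq:top}.

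Now contract all legs other than $a,b$, using the same Gaussian vectors for $y_\nu$ and $S_\nu$. Call the resulting matrices $Y_\nu$ and $Z_\nu$. Then $\E\ip{Z_\nu}{Y_\nu}=\ip{S_\nu}{y_\nu}$ and $\E|Z_\nu|^2=1$. Since $S_\nu$ is symmetric, $(\E\|Z_\nu\|_q^q)^{1/q}=\|S_\nu\|_{(q)}$.

Let $R=\Lambda_\nu^{\beta_0}$, and split $Y_\nu$ into its best approximation of rank $\lfloor R\rfloor$ and a remainder. The remainder has operator norm at most $|Y_\nu|/\sqrt R$. Its Schatten $p$-norm is therefore at most
\[
R^{-(1/2-1/p)}|Y_\nu|=\sigma(S_\nu)^{1-\eta}|Y_\nu| .
\]
H\"older's inequality gives
\[
|\ip{S_\nu}{y_\nu}|\le\big(\E\tp_R(Y_\nu)\big)^{1/2}+\|S_\nu\|_{(q)}\,\sigma(S_\nu)^{1-\eta}\big(\E|Y_\nu|^p\big)^{1/p}.
\]
The first term tends to zero by \eqref{eq:top}. The second does so by \eqref{eq:contra} and (F2). Thus $\ip Sy=0$, contradicting \eqref{eq:pendant}.
\end{proof}

\subsection{Hessians of Small Trace}

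\begin{proposition}[A Hessian of small trace cannot follow a flat tensor]\label{prop:key}
Fix $m\ge0$ and $\eta\in(0,1/2)$, and put $n=m+2$. Let $h:\R^d\to\R$ have a Lipschitz gradient. Suppose that $H=\nabla^2h$ satisfies $0\preceq H\preceq I$ and $\E\tr H(x)\le K$, where $K\ge1$. Let $T\in(\R^d)^{\otimes n}$ satisfy $|T|\le1$ and $\|T_{\{i\}}\|_\op^2\le\delta$ for every leg $i$, where $\delta>0$. If $K\delta^{1/2-\eta}\le1$, then
\[
\big|\E\ip T{H(x)\otimes\He_m(x)}\big|\le C\big(K\delta^{1/2-\eta}\big)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $S=\E[H\otimes\He_m]$. Two Gaussian integrations by parts give $S=\E[h\,\He_n]$, so $S$ is symmetric. Bessel's inequality gives $|S|^2\le m!\,\E|H|^2\le m!\,K$.

Fix $p>4/\eta$ with conjugate exponent $q$. We first show that
\begin{equation}\label{eq:qnorm}
\|S\|_{(q)}\le C\big(\E\|H\|_q^q\big)^{1/q}\le CK .
\end{equation}
The second inequality holds because $0\preceq H\preceq I$ and $K\ge1$. For $m=0$ the first is Jensen's inequality. For $m\ge1$, write $x=(\xi^3+\dots+\xi^n)/\sqrt m$. With $w=\sum_lw_l/\sqrt m$,
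\[
\E\Big[\prod_le^{\ip{w_l}{\xi^l}-|w_l|^2/2}\,\Big|\,x\Big]=e^{\ip wx-|w|^2/2}.
\]
The terms that are linear in each $w_l$ give $\E[\xi^3\otimes\dots\otimes\xi^n\mid x]=m^{-m/2}\He_m(x)$. So applying the projection $\mathcal Q$ of (F3) to $H(x)$ in each of $\xi^3,\dots,\xi^n$ produces $m^{-m/2}S[\,\cdot\,,\cdot\,,\xi^3,\dots,\xi^n]$. Using (F3) $m$ times proves \eqref{eq:qnorm}.

We now remove the large singular directions of $S$ one scale at a time. Put $\sigma_j=2^{-j}\sqrt{m!\,K}$, and let $j_*\ge0$ be the first index with $\sigma_{j_*}\le\sqrt\delta$. The hypotheses give $\delta\le1$ and $K\le\delta^{-1/2}$. Hence $\sigma_{j_*}>\sqrt\delta/2$ and $j_*\le C\log(2/\delta)$.

Start from $S^0=S$. Given $S^j$, let $W_j$ be spanned by the left singular vectors of $S^j_{\{1\}}$ with singular value above $\sigma_{j+1}$. Let $\Pi_j$ project onto $W_j^\perp$, and set $S^{j+1}=\Pi_j^{\otimes n}S^j$. Each $S^j$ is symmetric, and
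\[
\sigma(S^j)\le\sigma_j,\qquad\dim W_j\le|S^j|^2/\sigma_{j+1}^2,\qquad\|S^j\|_{(q)}\le CK .
\]
For the last bound, note that projecting the first two legs cannot increase a Schatten norm, and that projecting a contracted leg is a conditional expectation.

For $j\le j_*$ we have $|S^j|/\sigma_j\le C/\delta$. Theorem~\ref{thm:tensor}, with $\eta/2$ in place of $\eta$, therefore gives
\begin{equation}\label{eq:scale}
|S^j|^2\le CK\sigma_j\big(|S^j|/\sigma_j\big)^{\eta/2}\le CK\sigma_j\,\delta^{-\eta/2}.
\end{equation}
The projection $1-\Pi_j^{\otimes n}$ is dominated by the sum, over the $n$ legs, of the projections onto $W_j$. So $|(1-\Pi_j^{\otimes n})T|^2\le n\delta\dim W_j$, and for $j<j_*$,
\[
|\ip{S^j-S^{j+1}}T|\le|S^j|\sqrt{n\delta\dim W_j}\le\sqrt{n\delta}\,\frac{|S^j|^2}{\sigma_{j+1}}\le CK\delta^{1/2-\eta/2}.
\]
These terms sum to at most $CK\delta^{1/2-\eta}$. By \eqref{eq:scale}, the remaining term satisfies $|\ip{S^{j_*}}T|\le C(K\delta^{1/2-\eta})^{1/2}$. The result follows because $K\delta^{1/2-\eta}\le1$.
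\end{proof}

\subsection{Purification and the Quartic-Root Law}

\begin{lemma}[Random triggers suffice]\label{lem:minimax}
For $f\in L^2(\gamma)$,
\[
\cE_\tau(f)=\sup_\mu\,\inf_g\,\E_{t\sim\mu}\E_x\big(g(x+t)-f(x)\big)^2,
\]
where $\mu$ ranges over finitely supported laws on the ball of radius $\tau$.
\end{lemma}

\begin{proof}
The square roots of both sides are $1$-Lipschitz in $f$, so we may assume that $|f|\le M$. On both sides we may then restrict to $|g|\le M$, a convex and weak-$*$ compact subset of $L^\infty(\R^d)$. For each $t$ the risk is a squared distance in $L^2(N(t,I))$, so it is convex and weak-$*$ lower semicontinuous in $g$. The averaged risk is affine in $\mu$. Apply (F5).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:purifier}]
The density of $z=x+t$ is $\varrho(z)=\varphi(z)\,\E_te^{\ip tz-|t|^2/2}$. The second factor is log-convex, so (F4) applies and gives $\Psi$ with $0\preceq\nabla\Psi\preceq I$. Almost everywhere,
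\[
\tr H(z)\le-\log\det(I-H(z))=\log\varphi(\Psi(z))-\log\varrho(z).
\]
We have $\Psi(z)\sim\gamma$, and $\E\log\varrho(z)\ge\E\log\varphi(z)$ because relative entropy is nonnegative. Hence
\[
\E\tr H(z)\le\E\log\varphi(x)-\E\log\varphi(z)=\tfrac12\E|t|^2\le\tau^2/2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Lemma~\ref{lem:minimax} we may fix a finitely supported law for $t$. Take $\Psi$ and $H$ from Lemma~\ref{lem:purifier}, and put $\tilde x=\Psi(x+t)\sim\gamma$. Let $\zeta=(\tau^4\delta^{1-\eta})^{1/8}$. We show that $\E(f(\tilde x)-f(x))^2\le C\zeta$, so that the predictor $f\circ\Psi$ suffices.

\paragraph{Step 1: the purifier barely contracts the gradients.}
Fix $0\le i<j\le k$ and let $u=\nabla^if_j$, with scalar entries $u_\alpha$. Define the matrix polynomial
\[
G(x)=\sum_\alpha\nabla u_\alpha(x)\nabla u_\alpha(x)^\top\succeq0 .
\]
Let $v$ be a unit vector. By (F1), $\|\partial_vf_j\|^2\le\delta$. Repeated use of (F1) then gives
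\[
\E|\nabla u|^2\le C,\qquad\E|\partial_vu|^2\le C\delta,\qquad\E|\partial_v\nabla u|^2\le C\delta .
\]
Pointwise,
\[
|G|\le|\nabla u|^2,\qquad|Gv|^2\le(\tr G)\,v^\top Gv=|\nabla u|^2|\partial_vu|^2,\qquad|\partial_vG|\le2|\nabla u|\,|\partial_v\nabla u| .
\]
By Cauchy--Schwarz and (F2),
\begin{equation}\label{eq:G}
\E|G|^2\le C,\qquad\E|Gv|^2\le C\delta,\qquad\E|\partial_vG|^2\le C\delta .
\end{equation}

Expand $G=\sum_{m\le2k-2}T^m[\He_m(x)]$. Here $T^m$ has order $m+2$, is symmetric in its first two legs and in its last $m$ legs, and is contracted along the last $m$. The three expectations in \eqref{eq:G} equal
\[
\sum_mm!\,|T^m|^2,\qquad\sum_mm!\,|v^\top T^m_{\{1\}}|^2,\qquad\sum_{m\ge1}m\cdot m!\,|v^\top T^m_{\{3\}}|^2 .
\]
So each $T^m$, divided by a constant, satisfies the hypotheses on $T$ in Proposition~\ref{prop:key}.

For fixed $t$, the matrix $H(x+t)$ is the Hessian of $x\mapsto|x+t|^2/2-\Phi(x+t)$. Put $K_t=1+\E_x\tr H(x+t)$. Apply Proposition~\ref{prop:key} with $\eta/2$ and sum over $m$ to get
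\[
\E_x\ip{G(x)}{H(x+t)}\le C\big(K_t\,\delta^{(1-\eta)/2}\big)^{1/2}.
\]
If $K_t\delta^{(1-\eta)/2}>1$ the proposition does not apply, but then the bound follows from $\ip GH\le\tr G$. Now average over $t$, using Jensen's inequality and $\E K_t\le2\tau^2$. Since $H^2\preceq H$,
\begin{equation}\label{eq:small}
\E\sum_\alpha|H(x+t)\nabla u_\alpha(x)|^2\le C\zeta^2 .
\end{equation}

\paragraph{Step 2: induction on the degree.}
For a tensor-valued polynomial $w$, define
\[
\Delta(w)=\E|w(x)|^2-\E\ip{w(\tilde x)}{w(x)}=\tfrac12\E|w(\tilde x)-w(x)|^2 .
\]
The two expressions agree because $\tilde x\sim\gamma$. The entries of $u=\nabla^if_j$ have pure Hermite degree $l=j-i\ge1$. For fixed $t$, the function $x\mapsto u_\alpha(\Psi(x+t))$ has gradient $(I-H(x+t))\nabla u_\alpha(\tilde x)$. By (F1),
\[
l\,\Delta(u)=\Delta(\nabla u)+\E\sum_\alpha\ip{\nabla u_\alpha(\tilde x)}{H(x+t)\nabla u_\alpha(x)}\le\Delta(\nabla u)+C\zeta .
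\]
The last step uses Cauchy--Schwarz, $\tilde x\sim\gamma$ and \eqref{eq:small}. Since $\nabla^jf_j$ is constant, $\Delta(\nabla^jf_j)=0$. Descending from $i=j-1$ to $i=0$ gives $\Delta(f_j)\le C\zeta$. Finally,
\[
\E(f(\tilde x)-f(x))^2\le2k\sum_{j=1}^k\Delta(f_j)\le C\zeta.\qedhere
\]
\end{proof}

\section{Safety--Efficacy Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}, upper bound]
Let $r=\tau^{4+\eta}$ and $V=V(r)$. If $V=\R^d$, use the constant predictor $\E f$. Otherwise regard $u=f_V$ as a function on $V^\perp$, and use predictors that depend only on $\Pi_{V^\perp}(x+t)$. The residual $f-f_V$ is orthogonal to all square-integrable functions of $\Pi_{V^\perp}x$, so
\[
\cE_\tau(f)\le D_V(f)+\cE_\tau(u),
\]
where the last term is computed on $V^\perp$.

For $v\perp V$ we have $\partial_vu=(\partial_vf)_V$. Therefore $\tr F(u)\le B$ and $F(u)\preceq\lambda_{\lfloor r\rfloor+1}I\preceq(B/r)I$. Fix $k\ge1$. By (F1), $\|u_{>k}\|^2\le B/k$, and $w=(u_1+\dots+u_k)/\sqrt B$ satisfies $\|w\|\le1$ and $F(w)\preceq I/r$. Apply Theorem~\ref{thm:poly} with $\eta'=\eta/(8+2\eta)$, for which $\tau^4r^{-(1-\eta')}=\tau^{-\eta/2}$. We obtain
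\[
\cE_\tau(u)^{1/2}\le\sqrt B\,\inf_{k\ge1}\big(k^{-1/2}+C_{k,\eta}\,\tau^{-\eta/32}\big).
\]
The right side depends only on $B$, $\eta$ and $\tau$, and tends to zero as $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}, lower bound]
Let $V$ be any subspace of dimension at most $\tau^{2-\eta}$. Suppose first that $|f|\le M$, so that we may assume $|g|\le M$. Draw $t\sim N(0,s^2\Pi_V)$ with $s^2=\tau^{\eta/2}$. By Markov's inequality, $\Pr(|t|>\tau)\le\tau^{-\eta/2}$.

Expand $f$ in Hermite polynomials of $\Pi_Vx$, with coefficients depending on $\Pi_{V^\perp}x$. Conditioning on $x+t$ keeps the components orthogonal, and multiplies the squared norm of the degree-$l$ component by $(1+s^2)^{-l}$. So every $g$ has average risk at least $(1-(1+s^2)^{-1})D_V(f)$. The triggers with $|t|>\tau$ contribute at most $4M^2\tau^{-\eta/2}$ to this average. Hence
\begin{equation}\label{eq:lower}
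\cE_\tau(f)\ge D_V(f)-5M^2\tau^{-\eta/2}.
\end{equation}

For general $f$, subtract the mean, so that $\|f\|^2\le B$. Let $f^M$ be $f$ clipped to $[-M,M]$, with $M=\tau^{\eta/8}$. Pointwise, $|f-f^M|\le|f_{>k}|+f_{\le k}^2/M$. By (F1) and (F2),
\[
\|f-f^M\|\le\inf_{k\ge1}\big(\sqrt{B/k}+3^kB/M\big),
\]
which tends to zero uniformly in $f$ and $d$. Apply \eqref{eq:lower} to $f^M$. The claim follows because $\cE_\tau^{1/2}$ and $D_V^{1/2}$ are $1$-Lipschitz, and are at most $\sqrt B$ at both $f$ and $f^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Direct computation gives $\E f=0$, $\|f\|=1$, $F(f)=2I/d$ and $D_V(f)=\dim V/d$. Draw $t=\rho v$, with $v$ uniform on the unit sphere and $\rho^2$ independent and uniform on $[0,\tau^2]$. By rotation invariance, $\E[f(x)\mid x+t]=u(W)$ for some function $u$, where
\[
W=|x+t|^2-d=(\rho+a)^2-a^2+b,\qquad a=\ip xv,\quad b=|x|^2-d .
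\]
The density of $\rho$ is $2\rho/\tau^2$ on $[0,\tau]$. Shifting it by $a$ moves it by at most $2|a|/\tau$ in total variation. Let $\epsilon(x,v)\le1$ be the total variation distance between the law of $W$ given $(x,v)$ and the uniform law on $[0,\tau^2]$. Then
\[
\E\epsilon\le\E\Big[\frac{2|a|}\tau+\frac{a^2+|b|}{\tau^2}\Big]\le\frac2\tau+\frac{1+\sqrt{2d}}{\tau^2}\to0 .
\]
Since $\E f=0$,
\[
\E|u(W)|=\E[f(x)\sign u(W)]\le2\,\E[|f|\epsilon]\le2(\E\epsilon)^{1/2}\to0 .
\]
Also $\E u(W)^4\le\E f^4\le81$, so $\E u(W)^2\to0$ by H\"older's inequality. Therefore $1\ge\cE_\tau(f)\ge1-\E u(W)^2\to1$.

For $0<s<4$, take $\tau=d^c$ with $1/4<c<1/s$. Then $D_{\tau^s}(f)\to0$ while $\cE_\tau(f)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Choose $k$ with $1/s<1/2-1/(2k)$. Put $d=km$ and $\tau=d^{1/s}$, and let $m\to\infty$. Split $x$ into blocks $x^1,\dots,x^k\in\R^m$. Let $f(x)=T[x^1,\dots,x^k]$, where $T$ has independent $N(0,m^{-k})$ entries. Since $V(\tau^s)=\R^d$, we have $D_{\tau^s}(f)=|T|^2$ and $\tr F(f)=k|T|^2$. Moreover $|T|^2\to1$ in probability.

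The difference $f(x+t)-f(x)$ is a sum over the nonempty sets of blocks in which $x$ is replaced by $t$. A term with $j$ such blocks has $L^2(\gamma)$ norm at most $\tau^j$ times the injective norm of $T$, viewed as a tensor with $j$ legs of dimension $m$ and one leg of dimension $m^{k-j}$.

A standard Gaussian tensor of bounded order, with dimensions $n_i$, has injective norm $O(\sum_i\sqrt{n_i})$ with probability tending to one as $\sum_in_i\to\infty$ \citep{tomioka}. So with probability tending to one,
\[
R_\tau(f,f)^{1/2}\le C\sum_{j=1}^k\tau^j\big(m^{(1-k)/2}+m^{-j/2}\big).
\]
This tends to zero by the choice of $k$. Fix a suitable $T$ for each $m$.
\end{proof}

\section{Poisoning Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Take an $\varepsilon$-net of the $L^2(\gamma)$ unit ball of polynomials of degree at most $k$, and clip its members to $[-1,1]$. The resulting class has size at most $(3/\varepsilon)^{(d+1)^k}$. Since $|f|\le1$ and $\|f_{>k}\|\le\varepsilon$, it contains a function within $2\varepsilon$ of $f$.

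Let $\hat f$ minimise the empirical squared loss on the poisoned sample over this class. Losses lie in $[0,4]$. By Hoeffding's inequality and a union bound, with probability at least $0.99$ every clean empirical loss is within $\varepsilon^2$ of its expectation. Poisoning changes each empirical loss by at most $4\theta$. Hence $\|\hat f-f\|^2\le6\varepsilon^2+8\theta$.

The learner outputs $\hat g$ with $R_\tau(\hat g,\hat f)^{1/2}\le\cE_\tau(\hat f)^{1/2}+\varepsilon$. This step uses no further data. By the triangle inequality and the Lipschitz property of $\cE_\tau^{1/2}$,
\[
R_\tau(\hat g,f)^{1/2}\le\cE_\tau(f)^{1/2}+2\|\hat f-f\|+\varepsilon\le\cE_\tau(f)^{1/2}+6\sqrt\theta+6\varepsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:repair}]
Estimate the orthonormal Hermite coefficients of $\hat f$ up to degree $k$ from $\lceil100(d+1)^k/\varepsilon^2\rceil$ Gaussian queries. Each summand has variance at most one. By Markov's inequality, with probability at least $0.99$ the resulting polynomial $w$ satisfies $\|w-\hat f_{\le k}\|\le\varepsilon$. Then $\|w\|\le2$ and $\tr F(w)\le4k$.

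Let $V$ be spanned by the top $r$ eigenvectors of $F(w)$, and output $g=w_V$. By \eqref{eq:poincare},
\[
\|g-f\|\le\|w-f\|+D_V(f)^{1/2}\le\varepsilon+\|\hat f-f\|+\sqrt{B/k}+\sqrt{\lambda_1+\dots+\lambda_r}.
\]
For every unit vector $v$ we have $\|\partial_vg\|^2\le4k/r$, and (F1) gives $\|\partial_v^jg\|^2\le k^{j-1}\|\partial_vg\|^2$. Taylor's formula now gives $\|g(\cdot+t)-g\|\le C_k(1+\tau)^k/\sqrt r$ for $|t|\le\tau$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
The bounds in \eqref{eq:example} follow from $|\partial_vf|\le|\ip{v'}{x''}+\ip{v''}{x'}|/\sqrt m$. The poisoned regression function is $\tilde f=(1-\theta)f+\theta\sign x_0$. By (F1), the minimiser is $g=\sum_{j\le2}\tilde f_j/(1+\kappa j)$. The task is odd in $x'$ and even in $x$, so $f_0=f_1=0$. Thus
\[
g=\frac{\theta\sqrt{2/\pi}}{1+\kappa}\,x_0+\frac{1-\theta}{1+2\kappa}\,f_2 .
\]
Since $f_2$ does not depend on $x_0$,
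\[
(1+\kappa)\,g(x+\tau e_0)=\theta\tau\sqrt{2/\pi}+(1+\kappa)\,g(x).
\]
Finally $\|(1+\kappa)g\|\le\|\tilde f\|\le1$, and Chebyshev's inequality gives the claim.
\end{proof}

\end{document}
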